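# Learning Halfspaces from Contrastive Pairs in Subexponential Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In the contrastive model of Li, Han, Jiang and Gao [NeurIPS 2026], a learner sees pairs of examples with opposite labels and is not told which example is positive. We study the computational cost of this missing bit for halfspaces in $\mathbb R^d$. With the orientation, learning is linear programming. Without it, fitting a halfspace is NP-hard. To our knowledge, no distribution-free algorithm was known to reach small constant error in time $2^{o(d)}$, with any kind of hypothesis, even for majority functions.

We give an algorithm that runs in time $2^{\tilde O(\sqrt d)}$ for every constant error and every halfspace of polynomial or quasi-polynomial weight. For margin $\gamma$ and error $\varepsilon$, the exponent is $\tilde O(\sqrt d\,\log^2(1/\gamma)/\varepsilon^2)$. The algorithm works on adversarial streams, tolerates finitely many corrupted pairs without knowing their number, and handles every constraint on the labels of two examples. Under Gap-ETH, time $2^{\Omega(d)}$ is necessary if the hypothesis must be a halfspace or if constraints may involve three examples. The main technical object is a chain of convex *certificate sets* attached to each point, which lets the two endpoints of a pair choose compatible labels without seeing each other.

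## 1 Introduction

Identification in the limit [Gold, 1967] and generation in the limit [Kleinberg and Mullainathan, 2024] ask what can be learned from a stream of positive examples. Li et al. [2026] replaced these examples by unordered pairs $\{x,y\}$ with $h(x)\ne h(y)$, in order to measure what the orientation of a pair is worth. They characterized the classes that remain identifiable, at every corruption budget. Their general learners are information-theoretic, and they left effective procedures and statistical presentations open.

Computation changes the problem already for halfspaces $h(x)=\operatorname{sign}\langle w^*,x\rangle$. An oriented pair gives two linear inequalities on $w^*$. An unoriented pair gives the nonconvex condition $\langle w^*,x\rangle\langle w^*,y\rangle<0$. Propagating labels through the observed graph does not help, because in high dimension the observed pairs may all be disjoint.

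**Learning a cut.** Exact identification is impossible in general, since $h$ and $-h$ produce the same pairs. We therefore ask for a classifier $c$ on single points that gives opposite labels to the endpoints of future pairs. The classifier is fixed before a pair arrives and is evaluated on each endpoint separately. This is also the objective of learning from label proportions with bags of size two [Saket, 2021]. When the pairs are well connected, it forces $c$ to be close to $h$ or $-h$.

Two general methods reach small error. Exhaustive search takes time $2^{\tilde O(d)}$. Approximating the sign function by a polynomial takes time exponential in $1/\gamma$, where $\gamma$ is the margin. A majority of $d$ bits has margin $1/d$, so both methods are exponential on it. Can one do better without assumptions on the distribution of the pairs?

### 1.1 Our main results

Let

$$M=\exp\!\Big(\sqrt d\cdot\varepsilon^{-2}\log^2(d/\gamma)\cdot\operatorname{polylog}(d/\varepsilon)\Big).\tag{1}$$

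**(1) A subexponential learner on corrupted streams.** Consider any stream of pair constraints of which at most $k$ are corrupted. Our learner uses time $M$ per round and changes its classifier at most $(k+1)M$ times. In expectation it violates at most $\varepsilon T+(k+1)M$ of the first $T$ constraints (Theorem 6.2). It knows neither $k$ nor $T$.

**(2) Distribution-free learning and recovery.** From independent samples, error $\varepsilon$ is achievable in time $M$ (Corollary 6.3). For constant $\varepsilon$, this is $2^{\tilde O(\sqrt d)}$ on Boolean halfspaces of quasi-polynomial integer weight. It remains $2^{o(d)}$ up to weight $2^{d^{0.24}}$. If the contrastive pairs expand, the learner recovers the target approximately, up to one global flip (Corollary 6.4).

**(3) Two boundaries.** Under Gap-ETH, the bound fails for learners that must output a halfspace. It also fails for all learners once constraints may involve three points (Proposition 6.5).

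### 1.2 Technical overview

The learner maintains a sum-of-squares pseudo-expectation $L$ over weight vectors $w$. It never tries to extract a weight vector from $L$.

**Seeds: a small region suffices.** The learner keeps $L$ inside an ellipsoid that matches its second moments up to a factor $O(d)$. For every $x$, a pseudo-mass $\Omega(1/d)$ of vectors $w$ then has $|\langle w,x\rangle|$ within a factor $O(\sqrt d)$ of its maximum. On that region, a polynomial of degree $O(\sqrt d\log(1/\zeta))$ detects the label of $x$ with error $\zeta$.

**Transport: certificates cross pairs.** The regions of two paired points may be disjoint. We therefore collect *all* polynomials that certifiably live where $x$ is positive. A rational approximation of the sign function turns a certificate for one endpoint into a certificate for the other. Each use costs a factor $\exp(\tilde O(\log^2(d/\gamma)))$ in precision, which explains the mild dependence on the margin.

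**Rounding: nested sets grow slowly somewhere.** Successive precisions give a chain of convex sets for each point. We project the constant polynomial onto a random member of the chain. The captured mass lies between $\Omega(1/d)$ and $2$, so it is nearly constant across most steps. At such a step, the projections at the two endpoints can be rounded consistently with one shared Gaussian vector.

## 2 Related Work

**Learning from pair signals.** For halfspaces and bags of size at most two, Saket [2021] gave a polynomial-time algorithm that satisfies $2/5$ of the bags. He also proved that exceeding $1/2$ by a constant is NP-hard for any function of constantly many halfspaces, later strengthened to $4/9$ [Saket, 2022]. Guruswami and Saket [2023] proved related results for Boolean hypotheses. These lower bounds restrict the form of the hypothesis. Boosting does not carry over to aggregate labels [Makhija and Saket, 2024]. Efficient algorithms are known for Gaussian examples [Brahmbhatt et al., 2023]. Our recovery condition is modeled on the expansion condition of Balcan et al. [2004].

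**Approximating halfspaces.** Shalev-Shwartz et al. [2011] use polynomial approximation to learn margin halfspaces agnostically in time $\exp(\tilde O(1/\gamma))$. Uniformly approximating all majorities by a fixed feature space requires nearly exponential dimension [Klivans and Sherstov, 2010]. The rational approximation we use is due to Newman [1964] and was applied to thresholds by Beigel et al. [1995].

**Square-root exponents.** Barak et al. [2017] use sum-of-squares reweightings of degree $\tilde O(\sqrt d)$ to find approximately rank-one matrices in a subspace. Alman et al. [2026] learn functions of constantly many halfspaces from *labeled* examples in time $2^{\tilde O(\sqrt d)}$. Like that work, we exploit a change of coordinates that gives margin about $1/\sqrt d$ on a small region, an idea going back to Forster [2002]. Our region consists of weight vectors and depends on the point being classified.

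**Other tools.** We use moment relaxations [Lasserre, 2001], determinant maximization [John, 1948; Kiefer and Wolfowitz, 1960], and the ellipsoid method as an online learner [Maass and Turán, 1994]. The rounding combines region growing [Leighton and Rao, 1999] with the biased Gaussian rounding of Charikar et al. [2009]. The new ingredient is the certificate chain and its transport across pairs.

## 3 Preliminaries

**Setting.** Fix $d\ge2$ and $\gamma,\varepsilon\in(0,1/2)$. Examples are rational points of the unit ball of $\mathbb R^d$. Running times omit a factor polynomial in their bit length. The target is $h(x)=\operatorname{sign}\langle w^*,x\rangle\in\{\pm1\}$, with $\|w^*\|\le1$. A halfspace on the Boolean cube with integer weights of total magnitude $W$ fits this setting, after adding a coordinate and rescaling, with $1/\gamma=O(W\sqrt d)$.

**Definition 3.1 (Pair constraints).** A *pair constraint* is a triple $(x,y,C)$ with $C\subseteq\{\pm1\}^2$. A classifier $c$ *violates* it if $(c(x),c(y))\notin C$. The constraint is *honest* if $h$ does not violate it and $|\langle w^*,x\rangle|,|\langle w^*,y\rangle|\ge\gamma$. Otherwise it is *corrupted*.

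A contrastive pair has $C=\{(+1,-1),(-1,+1)\}$. Other choices give labeled examples, same-label pairs, comparisons, and the statement that at least one point is positive.

Write $x\Rightarrow y$ for "if $x$ is positive, then $y$ is positive". The *implications of* $(x,y,C)$ are $ax\Rightarrow-by$, one for each $(a,b)\notin C$. There are at most four, and $h$ obeys all implications of an honest constraint.

We abbreviate "sum of squares of polynomials" to SoS.

**Theorem 3.2 (Markov–Lukács; see Szegő [1975, §1.21]).** *A univariate polynomial of degree at most $2e$ that is nonnegative on $[-S,S]$, where $S>0$, equals $\sigma_0+(S^2-z^2)\sigma_1$ for SoS polynomials of degrees at most $2e$ and $2e-2$.*

Let $\lambda=\Theta(\varepsilon/\log(1/\varepsilon))$, with $\lambda\le1/100$ and a small constant to be fixed in Section 5. Put

$$\mu=\frac1{240d},\qquad \alpha=\frac1{30\sqrt d},\qquad r=\Big\lceil\frac{\ln(2/\mu)}{\lambda^2}\Big\rceil,\qquad \delta=\frac1{2r}.$$

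The next two lemmas are standard. Their proofs are in Appendix A.

**Lemma 3.3 (Rational sign approximation).** *There are an odd polynomial $p$ and an even polynomial $q$, with explicit rational coefficients, such that:*

- *(a) $q-4$ is SoS, and $|p|\le q$ on $\mathbb R$;*
- *(b) $q\le R$ on $[-3\sqrt d,3\sqrt d]$, where $\log R=O(\log^2(d/\gamma)\log r)$;*
- *(c) $p\ge(1-\delta/2)q$ on $[\alpha\gamma,3\sqrt d]$.*

*Their degrees are at most an even integer $\kappa=\Theta(\log(d/\gamma)\log r)$.*

**Lemma 3.4 (Step polynomial).** *For $\zeta\in(0,1/4)$ there is a polynomial $\psi$ of degree $O(\alpha^{-1}\log(1/\zeta))$ with $0\le\psi\le1$ on $[-1,1]$, $\psi\le\zeta$ on $[-1,\alpha]$, and $\psi\ge1/2$ on $[2\alpha,1]$.*

Set $\eta=(\mu/16)^2R^{-2r}$ and fix $\psi$ for $\zeta=\sqrt{\eta/(2R)}$. Let $D=O(\sqrt d\,r\log R)$ bound its degree, and put

$$t=2D+(r+1)\kappa.$$

Let $N$ be the number of monomials in $w_1,\dots,w_d$ of degree at most $2t+2\kappa$. Then $N\le d^{O(t)}$, so every fixed polynomial in $N$ is bounded by an expression of the form (1).

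## 4 Certificates: Transport, Separation, and Seeds

### 4.1 States

**Notation.** Let $L$ be a linear functional on polynomials in $w$ of degree at most $2t+2\kappa$. Write $P\succeq_s0$ if $L[\varphi^2P]\ge0$ for every $\varphi$ of degree at most $s$. Write $P\succ_s0$ if the inequality is strict for $\varphi\ne0$. Directly from the definition,

$$P\succeq_s0,\quad \tau\text{ SoS},\quad \deg\tau\le2e\le2s\quad\Longrightarrow\quad\tau P\succeq_{s-e}0.\tag{2}$$

Without a subscript, $\succeq$ is the usual order on symmetric matrices. Let $\Sigma_L=L[ww^\top]$. For a point $x$, put $f_x(w)=\langle w,x\rangle$, $p_x=p(f_x)$ and $q_x=q(f_x)$. Define

$$E_{x\Rightarrow y}=\delta q_xq_y+p_yq_x-p_xq_y.$$

Nonnegativity of this polynomial says that $p_y/q_y\ge p_x/q_x-\delta$.

**Definition 4.1 (State).** A *state* is a pair $(L,Q)$, where $0\prec Q\preceq9dI$ and

$$L[1]=1,\qquad 1\succ_t0,\qquad 1-w^\top Q^{-1}w\succeq_t0,\qquad \Sigma_L\succeq\frac{Q}{100d}.$$

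A point $x$ is *admissible* if $S_x:=\sqrt{x^\top Qx}\ge\gamma$. The state *accepts* $x\Rightarrow y$ if both points are admissible and $E_{x\Rightarrow y}\succeq_t0$. It accepts a constraint if it accepts all its implications.

We have $E_{x\Rightarrow y}=E_{-y\Rightarrow-x}$, so acceptance is closed under contraposition. Also $S_x\le3\sqrt d$ for every example. Fix a state for the rest of Sections 4 and 5.

**Lemma 4.2 (Univariate inequalities).** *Let $x$ be admissible. If $g$ is nonnegative on $[-S_x,S_x]$ and $\deg g\le2e\le2t$, then $g(f_x)\succeq_{t-e}0$.*

*Proof.* Write

$$S_x^2-f_x^2=S_x^2(1-w^\top Q^{-1}w)+(S_x^2\,w^\top Q^{-1}w-f_x^2).$$

The last term is a nonnegative quadratic form by Cauchy–Schwarz, hence SoS. Substitute this identity into Theorem 3.2 and apply (2). □

In particular, $R-q_x\succeq_{t-\kappa/2}0$ for every admissible $x$.

### 4.2 Certificate sets

Let $H$ be the space of polynomials of degree at most $D$, with inner product $\langle u,v\rangle_L=L[uv]$. The constant polynomial $1$ is a unit vector. For $0\le j\le r$, put

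$$\theta_j=\tfrac34-j\delta,\qquad s_j=D+(2r-j)\kappa/2.$$

**Definition 4.3 (Certificate sets).** For admissible $x$, the set $P_j(x)$ consists of all $u\in H$ for which some polynomial $\sigma$ of degree at most $2D+j\kappa$ satisfies:

- (C1) $\sigma-u^2$ is SoS;
- (C2) $L[\sigma]\le R^j$;
- (C3) $\sigma\,(p_x-\theta_jq_x)+\eta R^j\succeq_{s_j}0$.

Informally, $\sigma$ is a weight that dominates $u^2$ and under which $x$ is positive.

The set $P_j(x)$ contains $0$. Condition (C1) says that $\sigma$ has a Gram matrix $X\succeq uu^\top$, where $u$ is read as a coefficient vector. All three conditions are closed and convex in $(u,X)$. Condition (C2) bounds $X$, because $1\succ_t0$. Hence $P_j(x)$ is compact and convex.

**Lemma 4.4 (Transport).** *Let $j<r$. Suppose that the state accepts $x\Rightarrow y$, or that $y=x$ is admissible. If $u\in P_j(x)$, then both $u$ and $2u$ lie in $P_{j+1}(y)$.*

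*Proof.* Let $\sigma$ witness $u\in P_j(x)$. We show that $\sigma'=\sigma q_x$ witnesses $2u\in P_{j+1}(y)$. Its degree is at most $2D+(j+1)\kappa$.

For (C1), the polynomial $\sigma'-4u^2=\sigma(q_x-4)+4(\sigma-u^2)$ is SoS. For (C2), we have $L[\sigma q_x]\le R\,L[\sigma]\le R^{j+1}$. For (C3), use the identity

$$
\begin{aligned}
\sigma'(p_y-\theta_{j+1}q_y)+\eta R^{j+1}
={}&q_y\big[\sigma(p_x-\theta_jq_x)+\eta R^j\big]\\
&+\sigma E_{x\Rightarrow y}+\eta R^j(R-q_y).
\end{aligned}
$$

Each term on the right is $\succeq_{s_{j+1}}0$. For the first, apply (2) with $s_j-\kappa/2=s_{j+1}$. For the second, apply acceptance and (2), noting that $t-D-j\kappa/2\ge s_{j+1}$. If $y=x$, the second term is instead the SoS polynomial $\delta\sigma q_x^2$, whose degree is at most $2(t-s_{j+1})$. The third term is covered by Lemma 4.2.

Finally, $u$ is the midpoint of $0$ and $2u$. □

**Lemma 4.5 (Separation).** *If $u\in P_r(x)$ and $u'\in P_r(-x)$, then $|\langle u,u'\rangle_L|\le\mu/16$.*

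*Proof.* Let $\sigma,\sigma'$ be the witnesses. Both are SoS of degree at most $2s_r$, so each may multiply the other's condition (C3). Since $\theta_r=1/4$, $p_{-x}=-p_x$ and $q_{-x}=q_x$, conditions (C2) and (C3) give

$$L[\sigma\sigma'(p_x-q_x/4)]\ge-\eta R^{2r},\qquad L[\sigma\sigma'(-p_x-q_x/4)]\ge-\eta R^{2r}.$$

Adding them yields $L[\sigma\sigma'q_x]\le4\eta R^{2r}$. By (C1) and Lemma 3.3(a), $\sigma\sigma'q_x-4(uu')^2$ is SoS, and its degree is at most $2t$. Cauchy–Schwarz now gives

$$L[uu']^2\le L[(uu')^2]\le\eta R^{2r}=(\mu/16)^2.\qquad\square$$

Let $u_j(x)$ be the point of $P_j(x)$ closest to $1$. Define

$$F_j(x)=1-\|1-u_j(x)\|_L^2=\max_{u\in P_j(x)}L[2u-u^2],\qquad \Phi_j(x)=F_j(x)+F_j(-x).$$

Then $0\le F_j(x)\le1$, and $F_j(x)$ is nondecreasing in $j$ by Lemma 4.4.

**Lemma 4.6 (Seeds).** *Every admissible $x$ has $\Phi_0(x)\ge\mu$.*

*Proof.* Write $S=S_x$. We claim that $u=\psi(f_x/S)$ lies in $P_0(x)$, with witness $\sigma=u^2$. Condition (C1) is immediate, and (C2) follows from Lemma 4.2. For (C3), consider

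$$g(z)=\psi(z/S)^2\big(p(z)-\tfrac34q(z)\big)+\eta.$$

On $[\alpha S,S]$ it is nonnegative by Lemma 3.3(c), because $\gamma\le S\le3\sqrt d$. On $[-S,\alpha S]$ it is at least $\eta-2R\zeta^2=0$. Lemma 4.2 applies with $e=D+\kappa/2$, and $t-e\ge s_0$. This proves the claim. In the same way, $\psi(-f_x/S)\in P_0(-x)$.

Let $\bar\psi=2\psi-\psi^2$. It is nonnegative on $[-1,1]$ and at least $3/4$ on $[2\alpha,1]$. Therefore

$$\bar\psi(z)+\bar\psi(-z)\ge\tfrac34(z^2-4\alpha^2)\qquad(|z|\le1).$$

By Definition 4.1, $L[f_x^2]\ge S^2/(100d)$. One more application of Lemma 4.2 gives

$$\Phi_0(x)\ge\frac34\Big(\frac1{100d}-\frac1{225d}\Big)=\mu.\qquad\square$$

## 5 Rounding: From Certificates to a Classifier

**Algorithm 1 (Rounding a state).** Draw $j$ uniformly from $\{0,\dots,r-1\}$ and a standard Gaussian vector $G\in H$. These choices are shared by all points. For admissible $x$, define

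$$A(x)=\frac{F_j(x)-F_j(-x)}{\Phi_j(x)},\qquad V(x)=\frac{u_j(x)-u_j(-x)}{\sqrt{\Phi_j(x)}},$$

$$Z(x)=A(x)+\lambda\langle G,V(x)\rangle_L.$$

The classifier computes $Z(x)$ to within $\lambda^2$ and returns the sign of the estimate, with ties labeled $+1$. It labels inadmissible points $+1$.

The score is odd: $Z(-x)=-Z(x)$. One evaluation takes time $\operatorname{poly}(N)$ (Appendix B).

**Theorem 5.1 (Rounding).** *If the state accepts a constraint, then the classifier of Algorithm 1 violates it with probability at most $\varepsilon$.*

*Proof.* Since $Z$ is odd, a violation implies that for one of the at most four implications $x\Rightarrow y$, the event

$$\mathcal E=\{Z(x)\ge-\lambda^2\text{ and }Z(y)\le\lambda^2\}$$

occurs. We show that $\Pr[\mathcal E]=O(\lambda\ln(1/\lambda))$ for every accepted implication. A small enough constant in the definition of $\lambda$ then proves the theorem. All implicit constants below are absolute.

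*Step 1: slow growth.* Let

$$\xi_j=\max_{z\in\{x,y\}}\frac{\Phi_{j+1}(z)}{\Phi_j(z)}-1.$$

We have $\mu\le\Phi_0\le\Phi_r\le2$, and $\min\{\xi,1\}\le2\ln(1+\xi)$ for $\xi\ge0$. Telescoping gives

$$\mathbb E_j\min\{\xi_j,1\}\le\frac{4\ln(2/\mu)}r\le4\lambda^2.$$

It therefore suffices to prove, for each fixed $j$ and $\xi=\xi_j$,

$$\Pr_G[\mathcal E]=O\big(\min\{\xi,1\}/\lambda+\lambda\ln(1/\lambda)\big).\tag{3}$$

This is trivial if $\xi\ge\lambda$, so assume $\xi<\lambda\le1/100$. For $z\in\{\pm x,\pm y\}$, monotonicity gives

$$0\le F_{j+1}(z)-F_j(z)\le\xi\Phi_j(z).\tag{4}$$

We also use the standard inequality for projection onto a convex set:

$$\|u-u_i(z)\|_L^2\le F_i(z)-L[2u-u^2]\qquad(u\in P_i(z)).\tag{5}$$

*Step 2: the vectors have constant length.* Taking $u=0$ in (5) gives $\|u_j(z)\|_L^2\le F_j(z)$. Hence $\|V(z)\|_L^2\le2$.

Since $2u_j(z)\in P_{j+1}(z)$, we also have $F_{j+1}(z)\ge2F_j(z)-2\|u_j(z)\|_L^2$. Sum this over $z$ and $-z$, and apply Lemmas 4.5 and 4.6:

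$$\|u_j(z)-u_j(-z)\|_L^2\ge\Phi_j(z)-\tfrac12\Phi_{j+1}(z)-\tfrac\mu8\ge\tfrac14\Phi_j(z).$$

Thus $Z(z)$ is Gaussian with mean $A(z)$ and standard deviation between $\lambda/2$ and $\sqrt2\lambda$.

If $A(x)\le-1/2$ or $A(y)\ge1/2$, Chebyshev's inequality gives $\Pr[\mathcal E]=O(\lambda^2)$. Assume from now on that neither holds.

*Step 3: distance is paid for by bias.* Write

$$a=F_j(x),\qquad b=F_j(-x),\qquad a'=F_j(y),\qquad b'=F_j(-y),$$

and put $\Phi=a+b$ and $\Phi'=a'+b'$. Our assumption says that $a>\Phi/4$ and $b'>\Phi'/4$. Transport along $x\Rightarrow y$ and $-y\Rightarrow-x$ gives

$$\Delta_+:=F_{j+1}(y)-a\ge0,\qquad \Delta_-:=F_{j+1}(-x)-b'\ge0.$$

In particular $\Phi/4\le2\Phi'$ and $\Phi'/4\le2\Phi$, so $\Phi$ and $\Phi'$ differ by a factor of at most $8$. Put $\Delta=(\Delta_++\Delta_-)/\Phi$, which is $O(1)$. By (4),

$$\Delta_+-\xi\Phi'\le a'-a\le\Delta_+,\qquad \Delta_--\xi\Phi\le b-b'\le\Delta_-.\tag{6}$$

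It follows that $b\ge b'-\xi\Phi\ge\Phi/64$, and then

$$a'b-ab'=(a'-a)b+a(b-b')\ge\Phi^2(\Delta/64-9\xi).$$

Therefore

$$A(y)-A(x)=\frac{2(a'b-ab')}{\Phi\Phi'}\ge\frac\Delta{256}-144\xi.\tag{7}$$

Both $u_j(x)$ and $u_j(y)$ lie in $P_{j+1}(y)$. By (5), their squared distances from $u_{j+1}(y)$ are at most $\Delta_+$ and $\xi\Phi'$. Likewise, $u_j(-y)$ and $u_j(-x)$ have squared distances at most $\Delta_-$ and $\xi\Phi$ from $u_{j+1}(-x)$. By (6), $|\Phi'/\Phi-1|=O(\Delta+\xi)$. Together these bounds give

$$\|V(x)-V(y)\|_L=O\big(\sqrt{\Delta+\xi}\big).\tag{8}$$

*Step 4: anticoncentration.* By (7), (8) and the Gaussian tail bound, with probability at least $1-\lambda$,

$$
\begin{aligned}
Z(x)-Z(y)&\le144\xi-\frac\Delta{256}+O\Big(\lambda\sqrt{(\Delta+\xi)\ln(1/\lambda)}\Big)\\
&\le O\big(\xi+\lambda^2\ln(1/\lambda)\big).
\end{aligned}
$$

The second inequality is AM–GM. When this bound holds, $\mathcal E$ confines $Z(x)$ to a fixed interval of length $O(\xi+\lambda^2\ln(1/\lambda))$. The density of $Z(x)$ is at most $1/\lambda$. This proves (3). □

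## 6 Learning under Adversarial Corruption

Theorem 5.1 reduces learning to maintaining a state that rarely rejects a constraint.

### 6.1 Maintaining a state

For a finite set $\mathcal S$ of implications and a matrix $Q\succ0$, let $\mathcal B(\mathcal S,Q)$ be the convex set of functionals $L$ such that:

- $L[1]=1$, and every monomial of degree $i$ has value in $[-2^i,2^i]$;
- $P\succ_t0$ for $P=1$, for $P=4-\|w\|^2$, for $P=1-w^\top Q^{-1}w$, and for every $P=E_{x\Rightarrow y}$ with $x\Rightarrow y$ in $\mathcal S$.

Let $W^*$ be the ball of radius $\gamma/2$ around $w^*$. Call $(\mathcal S,Q)$ *sound* if all implications in $\mathcal S$ come from honest constraints and $w^\top Q^{-1}w\le\frac{d+1}{d+2}$ on $W^*$.

For a point $x$ of an honest constraint, $f_x$ has constant sign on $W^*$ and magnitude in $[\gamma/2,3/2]$. Lemma 3.3 then gives $E_{x\Rightarrow y}\ge(\delta/2)q_xq_y\ge8\delta$ on $W^*$ for every honest implication. So in a sound configuration, every polynomial $P$ listed above is positive on $W^*$. Appendix B derives two routine consequences:

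- **(N1)** $\mathcal B(\mathcal S,Q)$ contains a ball of a known radius $\varrho=2^{-\operatorname{poly}(N)}$ in the affine space $L[1]=1$.
- **(N2)** In time $\operatorname{poly}(N)$, one can find $L'\in\mathcal B(\mathcal S,Q)$ whose value $\ln\det\Sigma_{L'}$ is within $1/(8d^2)$ of the supremum.

**Algorithm 2 (Maintaining a state).** An *epoch* starts with $\mathcal S=\varnothing$ and $Q=4I$. It consists of *phases*, each with two steps.

1. Run the central-cut ellipsoid method to search for $L\in\mathcal B(\mathcal S,Q)$ with $\Sigma_L\succeq Q/(100d)$. Whenever the center $L$ satisfies these conditions, publish the state $(L,Q)$ and keep it until it rejects a constraint. Add a failed implication to $\mathcal S$, use its violated matrix inequality as the next cut, and continue. Stop after $\operatorname{poly}(N)$ cuts, when the remaining volume is less than that of a ball of radius $\varrho/10$.
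2. Compute $L'$ as in (N2), and replace $Q$ by $Q'=(d+2)\Sigma_{L'}$.

Start a new epoch if a constraint is rejected because of an inadmissible point, if step 2 finds no feasible point within its time bound, or if more than $2d\log_2(4/\gamma)$ phases have been completed.

Every published pair is a state, since $\operatorname{tr}\Sigma_{L'}\le4$ implies $Q'\preceq9dI$.

**Lemma 6.1 (Few rejections).** *On a stream with at most $k$ corrupted constraints, Algorithm 2 rejects at most $(k+1)\operatorname{poly}(N)$ constraints. It uses time $\operatorname{poly}(N)$ per round.*

*Proof.* By construction, an epoch contains at most $\operatorname{poly}(N)$ cuts and rejections. It suffices to show that an epoch that sees only honest constraints never ends. Its initial configuration is sound. We show that each completed phase preserves soundness and at least halves $\det Q$.

*Soundness.* Suppose some $w\in W^*$ has $w^\top\Sigma_{L'}^{-1}w>d+1$. Let $\beta=1/(4d^2)$, and mix $L'$ with evaluation at $w$, giving the latter weight $\beta$. The mixture lies in $\mathcal B(\mathcal S,Q)$. By the matrix determinant lemma, its log-determinant exceeds that of $L'$ by at least

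$$(d-1)\ln(1-\beta)+\ln(1+\beta d)\ge\beta-\beta^2d^2>\frac1{8d^2}.$$

This contradicts (N2). Hence $(\mathcal S,Q')$ is sound.

*Progress.* The ellipsoid constraint gives $\operatorname{tr}(Q^{-1}Q')\le d+2$. Suppose that $\det Q'>\frac12\det Q$. By AM–GM, any $d-1$ eigenvalues of $Q^{-1}Q'$ have product at most $\big(\frac{d+2}{d-1}\big)^{d-1}\le e^3$. So every eigenvalue is at least $1/(2e^3)$, and

$$\Sigma_{L'}\succeq\frac Q{2e^3(d+2)}\succeq\frac Q{81d}.$$

For every $L''$ in the ball from (N1), the functional $0.9L'+0.1L''$ lies in $\mathcal B(\mathcal S,Q)$ and has second-moment matrix at least $Q/(90d)$. These functionals form a ball of radius $\varrho/10$ that survived every cut in step 1. This contradicts the stopping rule.

*The epoch never ends.* For sound $Q$, the ellipsoid $\{w:w^\top Q^{-1}w\le1\}$ contains $W^*$ and $-W^*$. Thus $Q\succeq(\gamma/2)^2I$. Starting from determinant $4^d$, at most $2d\log_2(4/\gamma)$ halvings are possible. Step 2 always succeeds by (N2). Finally, every point of an honest constraint is admissible, because $S_x\ge|\langle w^*,x\rangle|\ge\gamma$.

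Each completed epoch therefore contains a corrupted constraint, and there are at most $k+1$ epochs. A fresh epoch is sound, so it publishes a state within time $\operatorname{poly}(N)$. □

### 6.2 The learning theorem

In each round the learner holds a classifier and then receives one constraint. The stream is arbitrary but does not depend on the learner's random choices.

**Theorem 6.2 (Learning halfspaces from pairs).** *There is a randomized learner, given only $d,\gamma,\varepsilon$, with the following guarantees for some $M$ of the form (1). On every stream with at most $k$ corrupted constraints:*

- *(a) each update and each evaluation of the classifier takes time at most $M$;*
- *(b) the classifier changes at most $(k+1)M$ times;*
- *(c) for every $T$, the expected number of violations in the first $T$ rounds is at most $\varepsilon T+(k+1)M$.*

*Proof.* Run Algorithm 2, and apply Algorithm 1 whenever a new state is published. Lemma 6.1 and the evaluation bound of Appendix B give (a) and (b).

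The sequence of states is a deterministic function of the stream. So Theorem 5.1 applies in each round whose constraint is accepted, and bounds the probability of a violation by $\varepsilon$. At most $(k+1)M$ constraints are rejected. This gives (c). □

For a distribution $\mathcal D$ over constraints, let $\operatorname{err}_{\mathcal D}(c)$ be the probability that $c$ violates a random constraint.

**Corollary 6.3 (Distribution-free learning).** *Let $\mathcal D$ be any distribution over honest constraints. From independent samples, and in time of the form (1), one can compute a classifier with $\operatorname{err}_{\mathcal D}(c)\le\varepsilon$ with probability at least $9/10$.*

*Proof.* Run Theorem 6.2 with accuracy $\varepsilon/20$ on $T=\lceil20M/\varepsilon\rceil$ samples. Return the classifier held at the start of a uniformly random round. Each classifier is independent of its round's sample, so the expected error is at most $\varepsilon/10$. Apply Markov's inequality. □

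Now let $\mathcal D$ consist of contrastive pairs, and let $\pi$ be the law of a uniformly chosen endpoint. Say that $\mathcal D$ has *expansion* $\chi\in(0,1]$ if every set $U$ of points satisfies

$$\Pr_{\{x,y\}\sim\mathcal D}\big[|\{x,y\}\cap U|=1\big]\ge\chi\min\{\pi(U),1-\pi(U)\}.$$

**Corollary 6.4 (Recovery without labels).** *Suppose that $\mathcal D$ consists of honest contrastive pairs and has expansion $\chi$. In time (1), with $\chi\varepsilon$ in place of $\varepsilon$, one can compute a classifier $c$ such that, with probability at least $9/10$,*

$$\min\Big\{\Pr_\pi[c\ne h],\ \Pr_\pi[c\ne-h]\Big\}\le\varepsilon.$$

*Proof.* Let $U=\{x:c(x)\ne h(x)\}$. An honest contrastive pair is violated exactly when one endpoint lies in $U$ and the other does not. Apply Corollary 6.3 with error $\chi\varepsilon$. □

### 6.3 Two exponential barriers

We use the randomized Gap-ETH [Dinur, 2016; Manurangsi and Raghavendra, 2017]. It asserts that there are constants $c_0,\varepsilon_0>0$ with the following property. For 3-CNF formulas with $n$ variables and $O(n)$ clauses, no randomized algorithm running in time $2^{c_0n}$ distinguishes satisfiable formulas from those in which every assignment violates at least an $\varepsilon_0$ fraction of the clauses.

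**Proposition 6.5.** *Under randomized Gap-ETH, there is a constant $\varepsilon>0$ for which both tasks below require time $2^{\Omega(d)}$, even at margin $1/(5\sqrt d)$:*

- *(a) given honest contrastive pairs, find $w$ with $\langle w,x\rangle\langle w,y\rangle<0$ on a $1-\varepsilon$ fraction of them;*
- *(b) given honest constraints on triples of points, find any classifier that satisfies a $1-\varepsilon$ fraction of them, with evaluation time included.*

*Proof.* For (b), represent variable $i$ by the point $e_i$ and use the clauses as constraints. A satisfying assignment, normalized to unit length, is a valid target. Evaluating the output classifier on the points $e_i$ gives an assignment.

For (a), add a coordinate $e_0$ and represent literals by the vectors $\pm e_i$. For a clause with literal vectors $v_1,v_2,v_3$, use the four pairs

$$\{3e_0+4v_m,\ 3e_0-4v_m\}\quad(m=1,2,3),\qquad \{v_1+v_2+v_3+2e_0,\ -e_0\},$$

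with all points divided by $5$. A satisfying assignment $s\in\{\pm1\}^n$ makes them honest for $w^*=(1,s)/\sqrt d$.

Conversely, take any output $w$ and flip it if necessary so that $w_0\ge0$. Suppose it splits all four pairs of a clause. Then $w_0>0$, each $|\langle w,v_m\rangle|$ exceeds $3w_0/4$, and $\sum_m\langle w,v_m\rangle>-2w_0$. So some $\langle w,v_m\rangle$ is positive. The signs of $w$ therefore satisfy all but a $4\varepsilon$ fraction of the clauses. Take $\varepsilon=\varepsilon_0/5$. □

## 7 Conclusion

Halfspaces of quasi-polynomial weight can be learned from contrastive pairs in time $2^{\tilde O(\sqrt d)}$, with no assumption on how the pairs are chosen. The learner never finds a consistent halfspace, and under Gap-ETH it could not do so within this time.

Three questions remain open. *(i)* Can the exponent $1/2$ be lowered? We have no matching lower bound for unrestricted classifiers, and the factor $\sqrt d$ enters only through Lemma 4.6. *(ii)* Can the dependence on $\log(1/\gamma)$ be removed? Our bound gives no improvement for halfspaces of exponential weight. *(iii)* Can a constant fraction of corrupted pairs be tolerated in subexponential time?

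## Appendix

## A Omitted Proofs from Section 3

*Proof of Lemma 3.3.* We use Newman's construction. Choose a power of two $\beta_0\in[\alpha\gamma/2,\alpha\gamma]$ and let $\beta_i=2^i\beta_0$. Put $\ell=\lceil\log_2(180d/\gamma)\rceil$, so that $\beta_\ell\ge3\sqrt d$, and put $m=\lceil\log_9(8r)\rceil$. Define

$$\nu(z)=2\prod_{i=0}^{\ell}(1+z/\beta_i)^{2m},\qquad p(z)=\nu(z)-\nu(-z),\qquad q(z)=\nu(z)+\nu(-z).$$

The degrees are at most $\kappa=2m(\ell+1)$.

The polynomial $q-4$ has only even powers, with nonnegative coefficients, and $\nu\ge0$. This gives (a). For $|z|\le\beta_\ell$, we have $q(z)\le R:=4\cdot2^{\kappa(\ell+1)}$, which gives (b).

For $z\in[\beta_0,\beta_\ell]$, every ratio $|\beta_i-z|/(\beta_i+z)$ is at most $1$, and one of them is at most $1/3$. Hence $\nu(-z)/\nu(z)\le9^{-m}$. It follows that $p(z)/q(z)\ge1-2\cdot9^{-m}\ge1-\delta/2$, which is (c). □

*Proof of Lemma 3.4.* We follow Diakonikolas et al. [2010]. Consider the function that equals $1/8$ on $[-1,\alpha]$, equals $7/8$ on $[2\alpha,1]$, and is linear in between. By Jackson's theorem, a polynomial $g$ of degree $O(1/\alpha)$ approximates it within $1/8$ on $[-1,1]$. Define

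$$\psi(z)=\Pr\big[\operatorname{Bin}(n,g(z))>n/2\big].$$

This is a polynomial of degree $O(n/\alpha)$ with values in $[0,1]$ on $[-1,1]$. Hoeffding's inequality gives both required bounds for a suitable $n=O(\log(1/\zeta))$. □

## B Omitted Proofs from Sections 5 and 6

We use the central-cut ellipsoid method with finite precision [Grötschel et al., 1988, Chapter 3]. Suppose a convex set lies in a ball of radius $2^{\operatorname{poly}(N)}$, in dimension $\operatorname{poly}(N)$. After $\operatorname{poly}(N)$ valid cuts, the method encloses the set in an ellipsoid of any prescribed volume $2^{-\operatorname{poly}(N)}$. Its centers have $\operatorname{poly}(N)$ bits, independently of the bit lengths of the cuts. In particular, the bit length of $Q$ does not grow from phase to phase. Definiteness of a rational matrix can be tested exactly in polynomial time, and a failed test supplies a cut.

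*Proof of (N1).* Let $L_*$ be expectation under the uniform distribution on $W^*$. This ball contains a cube whose corners have $\operatorname{poly}(N)$ bits and which occupies a $2^{-\operatorname{poly}(N)}$ fraction of its volume. The degree-$t$ moment matrix of the cube is positive definite and rational, with $\operatorname{poly}(N)$ bits. Its least eigenvalue is therefore at least $2^{-\operatorname{poly}(N)}$, and the same bound follows for $L_*$.

In a sound configuration, every polynomial $P$ defining $\mathcal B(\mathcal S,Q)$ is at least $\min\{\delta,1/(d+2)\}$ on $W^*$. Its coefficients have magnitude at most $2^{\operatorname{poly}(N)}$, because examples have norm at most $1$ and $Q\succeq(\gamma/2)^2I$. The bounds on nonconstant monomials also have slack, since $\|w\|\le3/2$ on $W^*$. So all conditions survive a perturbation of $L_*$ of size $2^{-\operatorname{poly}(N)}$. □

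*Proof of (N2).* Run the ellipsoid method on $\mathcal B(\mathcal S,Q)$. At a feasible center, cut with the rational gradient of the concave function $\ln\det\Sigma_L$. Return the best feasible center found.

Take a feasible point within $1/(16d^2)$ of the supremum, and mix it with the ball from (N1), giving the ball weight $1/(32d^3)$. Every resulting point is feasible and within $1/(8d^2)$ of the supremum. These points form a ball of radius $2^{-\operatorname{poly}(N)}$. After $\operatorname{poly}(N)$ cuts, one of them must have been removed by a gradient cut. The center of that cut is feasible and at least as good as the removed point. □

*Evaluating Algorithm 1.* Computing $F_j(x)$ means maximizing $L[2u-u^2]$ over the pairs $(u,X)$ described after Definition 4.3. The moment matrix of a published state is rational and positive definite, with $\operatorname{poly}(N)$ bits. Its least eigenvalue is thus at least $2^{-\operatorname{poly}(N)}$, and (C2) confines the feasible set to a ball of radius $2^{\operatorname{poly}(N)}$.

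Since $\eta\ge2^{-\operatorname{poly}(N)}$, the feasible set also contains a ball of radius $2^{-\operatorname{poly}(N)}$ around $(0,\omega I)$, for a sufficiently small $\omega=2^{-\operatorname{poly}(N)}$. The ellipsoid method therefore finds a feasible point whose value is within $2^{-\operatorname{poly}(N)}$ of the optimum, in time $\operatorname{poly}(N)$. By (5), it also approximates $u_j(x)$.

Because $\Phi_j(x)\ge\mu$, this determines $Z(x)$ to within $\lambda^2$, using $\operatorname{poly}(N)$ bits of $G$. The only exception is the event $\|G\|_L>2^N$. It has probability less than $\lambda$ and is absorbed in the constant of Theorem 5.1. □
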